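# The Regret of Personalized Assortment Optimization with Adaptively Arriving Customers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamic assortment optimization under the personalized multinomial logit (MNL) model. Each of $N$ products has its own unknown $D$-dimensional coefficient, and at most $K$ products are offered in each of $T$ periods. The features of an arriving customer may depend on all earlier sales. Chen, Wang and Zhou obtained regret $\tilde O(ND\sqrt T)$ for this model, and we ask how far this can be lowered. Suppose that coefficients have norm at most $2\log(4K)$, that no product is more attractive than the no-purchase option, and that $N\gtrsim K$ and $D\gtrsim K\log(N/K)$. For $T$ above a polynomial in $N$ and $D$, we prove that the minimax regret lies between
$$\Omega\big(\min\{(N/K)^{1/4},(D/K)^{1/2}\}\sqrt{NDT}\big)\quad\text{and}\quad\tilde O\big(\min\{(N/K)^{1/4},D^{1/2}\}\sqrt{NDT}\big).$$
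Up to logarithms, the bounds agree in all four parameters when $NK\le D^2$, and they also agree when $K$ is constant. Elsewhere they differ by at most a further factor $\sqrt K$. In particular, the rate $\sqrt{NDT}$ suggested by counting parameters is unattainable, even with fixed unit revenues. The policy behind the upper bound is not computationally efficient.

**Keywords:** dynamic assortment optimization, personalization, adaptive adversary, minimax regret, lower bounds.

## 1 Introduction

An online retailer usually knows something about a customer before deciding which products to display. In the personalized MNL model, the customer of period $t$ has a feature vector $x_t\in\mathbb R^D$ and mean utility $x_t^\top\theta_j$ for product $j$. The coefficients $\theta_1,\dots,\theta_N$ must be learned from sales. Past sales can also affect who arrives next, through reviews, referrals or advertising. It is therefore natural to seek guarantees that hold for every arrival process.

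Chen, Wang and Zhou (2018) treat this model as a contextual MNL model of dimension $d=ND$. Their MLE-UCB policy has regret $\tilde O(ND\sqrt T)$ and permits adversarial features after a short stochastic phase. Their lower bound uses exponentially many products with unrelated feature vectors, so it does not apply to the personalized model. Running $D$ separate non-contextual problems suggests the much smaller rate $\sqrt{NDT}$. We show that neither rate is the right one.

Our first contribution is an upper bound (Theorem 1). For bounded coefficients and non-positive mean utilities, we give a policy whose leading regret term is
$$\tilde O\big(\min\{(N/K)^{1/4},D^{1/2}\}\sqrt{NDT}\big).$$
Confidence intervals that are always valid under adaptive sampling are too wide to give the first branch. We use shorter intervals, show that a few corrections make them valid, and hedge over all possible lists of corrections.

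Our second and main contribution is a lower bound (Theorem 2). Under the size conditions in the abstract, every policy has worst-case regret
$$\Omega\big(\min\{(N/K)^{1/4},(D/K)^{1/2}\}\sqrt{NDT}\big).$$
The construction aligns a customer's features with the current estimation errors of $K$ hidden products. It then adds noise so that the features reveal nothing about which products these are.

A heuristic count explains the exponents. Each coordinate of each coefficient can be learned to accuracy $\sigma\approx\sqrt{ND/T}$. Suppose a customer type has $K$ products that are misestimated by $\alpha\sigma$. Finding them takes about $N/(\alpha\sigma)^2$ periods, so about $D\alpha^2$ types fill the horizon. Each type discloses about $K\alpha^2$ units of information out of a total of $ND$, which forces $\alpha^4\lesssim N/K$. Moreover, one vector in $\mathbb R^D$ can be aligned with $K$ independent errors only if $K\alpha^2\lesssim D$.

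### 1.1 Related work

For the capacitated MNL model without features, Agrawal et al. (2019) proved regret $\tilde O(\sqrt{NT})$, and Chen and Wang (2018) proved a matching lower bound. We borrow the counting argument of the latter paper.

Cheung and Simchi-Levi (2017) analyzed Thompson sampling for the personalized model and obtained Bayesian regret $\tilde O(ND\sqrt{KT})$. Later results for general contextual MNL models can be specialized to $d=ND$. With adversarial contexts, Lee and Oh (2024) give $\tilde O(ND\sqrt T)$ in polynomial time, and Zhang and Luo (2024) give $\tilde O(K^{2.5}N\sqrt{DT})$. Theorem 1 improves the leading term of both. Zhang et al. (2026) obtain the leading term $\tilde O(\sqrt{dT\log N})$ for a SupCB-type policy, under their assumptions. This would read $\tilde O(\sqrt{NDT})$ here, and Theorem 2 shows that no such guarantee extends to adaptive arrivals.

The closest work is Jin (2026), to which the fourth-root price of adaptivity is due. For linear bandits with adaptive menus of $N\le d$ arms, it proves a lower bound $\Omega(N^{1/4}\sqrt{dT})$ as part of a nearly minimax analysis. There the adversary chooses each arm's features freely, and one arm is played. Here all products share one customer vector, $K$ products are offered, and only one choice is observed. These differences change the answer. The fourth root involves $N/K$, and for $K=1$ the price of adaptivity stops growing at $N=D^2$. We do not use the results of that paper. That adaptive sampling can inflate the error in a single direction is also known in statistics (Lin et al., 2023).

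Our policy combines several known ideas. The estimator is an online Newton step (Hazan et al., 2007). Indexing experts by the mistakes of an online learner is due to Ben-David et al. (2009). The aggregation follows EXP4 (Auer et al., 2002) with implicit exploration (Neu, 2015). The branch $D\sqrt{NT}$ of Theorem 1 needs only product-by-product optimism.

### 1.2 Notations and paper organization

We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and $\|x\|_V^2=x^\top Vx$. The sum of the $K$ largest absolute entries of $g$ is $\|g\|_{(K)}$. Logarithms are natural, and $\ell=\log(3NT)$. The letters $c,C,C_0$, written without arguments, denote universal constants, as do the constants in $O(\cdot)$ and $\lesssim$. A tilde hides powers of $\ell$.

Section 2 gives the model. Section 3 presents the policy and its regret, and Section 4 the lower bound. Section 5 concludes. The technical lemmas are proved in the appendices.

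## 2 The problem setup

Let $1\le K\le N$. In period $t$ the seller observes $x_t\in\mathbb R^D$ and revenues $r_{t1},\dots,r_{tN}\in[0,1]$. The seller then offers $S_t\subseteq[N]$ with $|S_t|\le K$ and observes a choice $i_t\in S_t\cup\{0\}$. With $v_{tj}=\exp(x_t^\top\theta_j)$ and $v_{t0}=1$, the choice probabilities and expected revenue are
$$p_t(j|S)=\frac{v_{tj}}{1+\sum_{k\in S}v_{tk}},\qquad R_t(S)=\sum_{j\in S}r_{tj}\,p_t(j|S).$$
Writing $R_t^*=\max_{|S|\le K}R_t(S)$, we define
$$\mathrm{Regret}=\mathbb E\sum_{t=1}^T\big(R_t^*-R_t(S_t)\big).$$

An *instance* consists of the coefficients and an *arrival rule*. The rule chooses $x_t$ and the revenues from the history before period $t$, possibly using private randomness. The minimax regret is the infimum over policies of the supremum over instances. Since the supremum covers every pair of coefficients and rule, the rule may depend on the coefficients.

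For a known $B\ge1$, we consider instances satisfying two assumptions.

- **(A1)** $\|x_t\|\le1$ and $\|\theta_j\|\le B$ for all $t,j$.
- **(A2)** $v_{tj}\le1$ for all $t,j$.

Assumption (A2) is the usual condition that no purchase is the most likely single outcome (Agrawal et al., 2019; Zhang and Luo, 2024).

## 3 A corrected-estimates policy and its regret

Set
$$\gamma=4B,\qquad\beta=15\sqrt{B^3D\ell},\qquad
\lambda=\begin{cases}(N/K)^{1/4}&\text{if }N/K\le D^2,\\2\beta&\text{otherwise},\end{cases}\qquad m=\lfloor\beta^2/\lambda^2\rfloor.$$
In both cases $1\le\lambda\le2\beta$. For each product define
$$V_{tj}=\gamma I+\sum_{t'<t}\mathbf 1\{i_{t'}=j\}\,x_{t'}x_{t'}^\top,\qquad w_{tj}=\|x_t\|_{V_{tj}^{-1}}.$$

A *tracker* for product $j$ is a vector $\phi\in\mathbb R^D$, initially zero, driven by integers $k_1,\dots,k_T$ called *corrections*. In every period it takes three steps.

- **(T1)** Project $\phi$ onto $\{\phi:-B\le x_t^\top\phi\le0\}$ in the norm $\|\cdot\|_{V_{tj}}$.
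- **(T2)** Add $k_t\lambda V_{tj}^{-1}x_t/w_{tj}$ to $\phi$ (nothing if $x_t=0$), and report $\tilde v=\exp(x_t^\top\phi)$.
- **(T3)** After the choice, if $j\in S_t$, add $\gamma(\mathbf 1\{i_t=j\}-\tilde v\,\mathbf 1\{i_t=0\})V_{tj}^{-1}x_t$ to $\phi$.

An *expert* is an integer array $(k_{tj})$ with $\sum_t|k_{tj}|\le m$ for every $j$. Expert $e$ runs one tracker per product on the seller's data and reports $\tilde v^e_j$. The zero array is expert $0$. The set $\mathcal E$ of experts has at most $(2T+1)^{Nm}$ elements, so $\log|\mathcal E|\le Nm\ell$. Put
$$\eta=\min\Big\{\tfrac18,\ \sqrt{K(1+\log|\mathcal E|)/(NT)}\Big\}.$$

**Algorithm 1.** Start with the uniform distribution $q$ on $\mathcal E$. In period $t$, proceed as follows, where the index $t$ is mostly suppressed.

1. If some product has $w_j>1/(16\beta^2)$, offer it alone and skip Steps 2–5. Otherwise call the period *regular*.

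2. Let $\underline v_j=\tilde v_j^0\exp(-\beta w_j)$, and let $\underline R(S)$ be the expected revenue under these weights. Define
$$z=\max_{|S|\le K}\underline R(S),\qquad b_j=\underline v_j(r_j-z)_+,$$
$$c(S)=\frac1{1+\sum_{j\in S}\underline v_j},\qquad W(S)=c(S)\sum_{j\in S}\underline v_jw_j.$$
Let $\mathcal A$ be the family of sets of at most $K$ products, all with $r_j\ge z$.

3. Each expert $e$ proposes a set $S^e\in\mathcal A$ that maximizes
$$\underline R(S)+c(S)\sum_{j\in S}b_j(\tilde v^e_j/\underline v_j-1)+4\lambda W(S).$$

4. Draw $e\sim q$, offer $S_t=S^e$, and observe $i_t$.

5. With $\psi_j=\sum_eq(e)\,c(S^e)\mathbf 1\{j\in S^e\}$, compute
$$X(S)=c(S)\sum_{j\in S\cap S_t}\frac{b_j}{\psi_j+2\eta}\Big(\frac{\mathbf 1\{i_t=j\}}{\underline v_j}-\mathbf 1\{i_t=0\}\Big),\qquad U(S)=c(S)\sum_{j\in S}\frac{b_j}{\psi_j+2\eta},$$
$$\hat G(S)=\underline R(S)+X(S)+9\lambda W(S)+4\eta U(S).$$
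Multiply each $q(e)$ by $\exp(\eta\hat G(S^e))$ and renormalize.

### 3.1 Regret analysis

**Theorem 1.** *On every instance satisfying (A1) and (A2), the regret of Algorithm 1 is at most*
$$C\Big[B^{3/2}\ell\,\min\{(N/K)^{1/4},D^{1/2}\}\sqrt{NDT}+e^BB^6ND^3\ell^3\Big].$$

The second term depends on $T$ only through $\ell$. The theorem makes no stochastic assumption on features or revenues. The policy enumerates experts and assortments, so the result is a statistical guarantee only.

### 3.2 Proof of Theorem 1

We first show that one expert is accurate throughout. We then replace the revenue by a linear proxy, estimate that proxy, and aggregate the experts.

We will use the elliptical potential bound. Since $w_{tj}\le1$,
$$\sum_{t=1}^T\mathbf 1\{i_t=j\}\,w_{tj}^2\le2\log\frac{\det V_{T+1,j}}{\det V_{1j}}\le2D\ell.\tag{1}$$

#### 3.2.1 Few corrections suffice

The *ideal* correction is the integer of least absolute value for which $|x_t^\top(\phi-\theta_j)|\le\lambda w_{tj}$ holds after (T2). It depends on $\theta_j$ and is used only in the analysis.

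**Lemma 1.** *Fix $j$, and run a tracker either without corrections or with the ideal ones. With probability at least $1-1/(NT)$, after step (T2) of every period $t$,*
$$\|\phi-\theta_j\|_{V_{tj}}^2+\lambda^2\sum_{t'\le t}|k_{t'}|\le\beta^2.$$

Let $t^\dagger$ be the first period in which this inequality fails for one of these $2N$ trackers. Then $\Pr(t^\dagger\le T)\le2/T$. Let $\mathcal T$ be the set of regular periods before $t^\dagger$. Whether $t\in\mathcal T$ is determined before $S_t$ is drawn.

The ideal corrections before $t^\dagger$, followed by zeros, form a random expert $e^*\in\mathcal E$. For all $t\in\mathcal T$ and all $j$,
$$|\log(\tilde v_j^0/v_j)|\le\beta w_j,\qquad|\log(\tilde v_j^{e^*}/v_j)|\le\lambda w_j.\tag{2}$$

#### 3.2.2 A linear proxy and its estimate

For $t\in\mathcal T$, define
$$h_j=\frac{v_j}{\underline v_j}-1,\qquad\bar h=\frac1{4\beta},\qquad G(S)=\underline R(S)+c(S)\sum_{j\in S}b_jh_j.$$
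By (2) and the bound $w_j\le1/(16\beta^2)$,
$$0\le h_j\le4\beta w_j\le\bar h,\qquad\bar hh_j\le w_j,\qquad p_t(0|S)\le c(S)\le(1+\bar h)\,p_t(0|S).\tag{3}$$

**Lemma 2.** *Let $t\in\mathcal T$.*

1. *$\sum_{j\in S}b_j\le1$ whenever $|S|\le K$, and $\sum_{j=1}^Nb_j\le N/K$.*
2. *$G(S)\le R_t(S)+W(S)$ for all $S\in\mathcal A$, and $\max_{S\in\mathcal A}G(S)\ge R_t^*$.*

Part 1 is the reason that $N/K$ appears in Theorem 1. Let $\mathbb E_t$ denote the conditional expectation just before $S_t$ is drawn.

**Lemma 3.** *For $t\in\mathcal T$ and $S\in\mathcal A$, both $|X(S)|$ and $U(S)$ are at most $1/(2\eta)$. Moreover,*
$$\mathbb E_tX(S)^2\le3U(S),\qquad\sum_eq(e)U(S^e)\le N/K,$$
$$G(S)-W(S)-\eta U(S)\le\underline R(S)+\mathbb E_tX(S)\le G(S).$$

#### 3.2.3 Aggregating the experts

By (2) and (3), $|\tilde v_j^{e^*}-v_j|/\underline v_j\le4\lambda w_j$. The objective that $e^*$ maximizes in Step 3 therefore lies between $G(S)$ and $G(S)+8\lambda W(S)$. Lemma 2 gives $G(S^{e^*})+8\lambda W(S^{e^*})\ge R_t^*$. Then Lemma 3 and $\lambda\ge1$ give
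$$R_t^*\le\hat G(S^{e^*})+\Xi_t(e^*),\qquad\text{where }\ \Xi_t(e)=\mathbb E_tX(S^e)-X(S^e)-3\eta U(S^e).\tag{4}$$

For a fixed expert $e$, the inequality $\exp(u)\le1+u+u^2$ on $[-1,1]$ and Lemma 3 imply $\mathbb E_t\exp(\eta\Xi_t(e))\le1$. Summing these supermartingales over $e$ and applying Jensen's inequality,
$$\mathbb E\max_e\sum_{t\in\mathcal T}\Xi_t(e)\le\frac{\log|\mathcal E|}\eta.\tag{5}$$

We have $|\hat G-X|\le4$, so $|\eta\hat G|\le1$. The set $\mathcal T$ is an initial segment of the regular periods. The standard exponential-weights inequality therefore gives, on every sample path,
$$\sum_{t\in\mathcal T}\hat G(S^{e^*})\le\frac{\log|\mathcal E|}\eta+\sum_{t\in\mathcal T}\sum_eq(e)\big(\hat G(S^e)+\eta\hat G(S^e)^2\big).\tag{6}$$
Lemmas 2 and 3 bound the two terms on the right:
$$\mathbb E_t\sum_eq(e)\hat G(S^e)\le\mathbb E_t[R_t(S_t)+10\lambda W(S_t)]+\frac{4\eta N}K,\qquad\mathbb E_t\sum_eq(e)\hat G(S^e)^2\le\frac{6N}K+32.$$
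Combining these with (4)–(6),
$$\mathbb E\sum_{t\in\mathcal T}(R_t^*-R_t(S_t))\le\frac{2\log|\mathcal E|}\eta+\frac{42\eta NT}K+10\lambda\,\mathbb E\sum_{t\in\mathcal T}W(S_t).$$

By (3), $W(S_t)\le2\sum_{j\in S_t}p_t(j|S_t)w_{tj}$. By (1) and the Cauchy–Schwarz inequality, the last expectation is at most $2\sqrt{2NDT\ell}$. The regret on $\mathcal T$ is thus
$$\lesssim Nm\ell+\sqrt{(N/K)\,T\,(1+Nm\ell)}+\lambda\sqrt{NDT\ell}.\tag{7}$$
If $N/K\le D^2$, then $m\le\beta^2\sqrt{K/N}$. Otherwise $m=0$ and $\lambda=2\beta$. In both cases (7) is within the bound of Theorem 1.

It remains to count the other periods. By (1), at most $512\beta^4ND\ell$ purchases occur in non-regular periods. Each such period yields a purchase with probability at least $e^{-B}/2$. Their expected number is therefore at most $1024e^B\beta^4ND\ell$. The periods from $t^\dagger$ onward contribute at most $2$ in expectation. This proves Theorem 1. ∎

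## 4 Lower bound

**Theorem 2.** *There are universal constants $c,C_0>0$ with the following property. Suppose*
$$B\ge2\log(4K),\qquad N\ge C_0K,\qquad D\ge C_0K\log(N/K),\qquad T\ge C_0N^2D^5.$$
*For every policy, there is an instance satisfying (A1) and (A2) on which*
$$\mathrm{Regret}\ge c\,\min\{(N/K)^{1/4},(D/K)^{1/2}\}\sqrt{NDT}.$$
*In this instance all revenues equal $1$, and the features of the first $\lfloor T/2\rfloor$ customers are i.i.d.*

The last statement shows that an initial stochastic phase does not remove the cost of adaptivity. The theorem concerns worst-case regret. It makes no claim about Bayesian regret when the arrival rule is independent of the coefficients.

**Corollary 1.** *Assume the conditions of Theorem 2, with $B=2\log(4K)$ and $T\ge K^4ND^5$.*

1. *If $NK\le D^2$, the minimax regret is $\tilde\Theta\big(N^{3/4}K^{-1/4}\sqrt{DT}\big)$.*
2. *If $K=O(1)$, it is $\tilde\Theta\big(\min\{N^{3/4}\sqrt{DT},\,D\sqrt{NT}\}\big)$.*

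Indeed, here $e^B=16K^2$, so the second term of Theorem 1 is $\tilde O(\sqrt{NDT})$. The condition $NK\le D^2$ is equivalent to $(N/K)^{1/4}\le(D/K)^{1/2}$.

### 4.1 Proof of Theorem 2

We first construct random coefficients and an arrival rule under a Gaussian surrogate of the choice model. Next we show that the seller rarely offers the hidden products. Finally we transfer the resulting loss to the MNL model.

#### 4.1.1 Adversarial construction and a Gaussian surrogate

Let $n=D-1$ and $\epsilon=10^{-4}$, and set
$$\alpha^2=\epsilon\min\Big\{\sqrt{\tfrac NK},\tfrac nK\Big\},\qquad\tau^2=\frac{\alpha^2K}n,\qquad\sigma^2=\frac{\epsilon Nn}T,\qquad M=\lceil n\alpha^2\rceil,\qquad L=\Big\lfloor\frac T{2M}\Big\rfloor.$$
When $C_0$ is large enough, we have $2K/N\le\epsilon$, $n\ge2\log N$, and
$$\alpha\ge100\sqrt{2\log(2eN/K)},\quad\tau^2\le\epsilon,\quad M\tau^2\le2\epsilon^2N,\quad L\sigma^2\alpha^2\le\frac{\epsilon N}2,\quad\frac T4\le ML\le\frac T2.\tag{8}$$

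Let $Z\in\mathbb R^{N\times n}$ have independent standard Gaussian entries. Write $Z_j$ for its rows and $\mathbf z\in\mathbb R^{Nn}$ for their concatenation. We take
$$\theta_j=\sqrt2\,(-\log(2K),\ \sigma Z_j),\qquad x_t=(1,y_t)/\sqrt2,\qquad r_{tj}=1,$$
where $y_t\in\mathbb R^n$ is a unit vector. Then $v_{tj}=\exp(u_{tj})/(2K)$, with $u_{tj}=\sigma Z_j^\top y_t$. Put $u_{t0}=0$.

Let $\mathcal G$ be the event that $\max_j\|Z_j\|\le3\sqrt n$. On $\mathcal G$ we have $|u_{tj}|\le\bar u:=3\sigma\sqrt n$. A large $C_0$ makes $\bar u$ as small as we wish, so (A1) and (A2) hold on $\mathcal G$.

**Surrogate choices.** Given $S_t$, let $p^0$ be the MNL law on $S_t\cup\{0\}$ with all product weights equal to $1/(2K)$. Draw $J_t\sim p^0$ and
$$Y_t\sim\mathcal N\big(u_{tJ_t},\,1/(2\pi)\big).$$
If $Y_t\ge0$, set $i_t=J_t$. Otherwise draw $i_t$ afresh from $p^0$. The policy observes $i_t$ as usual.

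We write $\mathbb Q$ for the law of the process under surrogate choices. The *record* consists of the policy's random seed, all variables $(y_t,S_t,J_t,Y_t,i_t)$ so far, and the variables $(s,\xi)$ of completed phases, which we define next.

**Arrivals.** In the first $T-ML$ periods, the vectors $y_t$ are i.i.d. and uniform on the sphere. The remaining periods form $M$ phases of length $L$. At the start of a phase, let $\mathcal F$ be the record, and let $\mu$ and $\Sigma$ be the mean and covariance of $\mathbf z$ given $\mathcal F$ under $\mathbb Q$.

1. Draw $s$ uniformly from the vectors in $\{-1,0,1\}^N$ with exactly $K$ nonzero entries. Let $A=K^{-1/2}s^\top\otimes I_n$, so that $A\mathbf z=K^{-1/2}\sum_js_jZ_j$.
2. Using fresh Gaussian noise, set
$$\xi=\tau A(\mathbf z-\mu)+\zeta,\qquad\zeta\sim\mathcal N(0,\ I_n-\tau^2A\Sigma A^\top).$$
3. Use $y_t=y:=\xi/\|\xi\|$ throughout the phase.

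The next lemma shows that this is well defined and describes the vector $g=Zy$. Let
$$F=I_N\otimes y^\top,\qquad H=F\Sigma F^\top,\qquad E_s=F\Sigma A^\top A\Sigma F^\top,\qquad a=\tau\|\xi\|/\sqrt K.$$

**Lemma 4.** *Under $\mathbb Q$, the following hold in every phase.*

1. *Given $\mathcal F$, the vector $\mathbf z$ is Gaussian, with $0\prec\Sigma\preceq I$ and $\operatorname{tr}(I-\Sigma)\le7\epsilon Nn$.*
2. *$\mathcal F$, $s$ and $\xi$ are independent, and $\xi\sim\mathcal N(0,I_n)$.*
3. *Given $(\mathcal F,s,\xi)$, we have $g\sim\mathcal N(F\mu+aHs,\ H-\tau^2E_s)$.*
4. *$0\preceq E_s\preceq H\preceq I$ and $H\succ0$. Also, $\mathbb E\operatorname{tr}(I-H)\le7\epsilon N$ and $\mathbb E\operatorname{tr}(H^{-1}E_s)\le1$.*

Thus $g$ is shifted by roughly $\alpha s$, although the customer's features are independent of $s$. Subtracting the posterior mean $\mu$ is what makes $\xi$ independent of the past, and this step requires adaptivity.

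#### 4.1.2 The counting argument

Extend $S_t$ to a set $S_t^+$ of exactly $K$ products by any fixed rule. For a given phase, define the overlap
$$f=\frac1{LK}\sum_{t\text{ in the phase}}|S_t^+\cap\operatorname{supp}s|\ \in[0,1].$$

**Lemma 5.** *In every phase, $\mathbb E_{\mathbb Q}f\le2\sqrt\epsilon$.*

Define the linearized loss
$$\Delta_t=\max_{|S|=K}\sum_{j\in S}Z_j^\top y_t-\sum_{j\in S_t^+}Z_j^\top y_t,\qquad\Gamma=\sum_{t>T-ML}\Delta_t.$$

**Lemma 6.** $\mathbb E_{\mathbb Q}\Gamma\ge K\alpha T/28$.

#### 4.1.3 Returning to the MNL model

Now let choices follow the MNL model. After observing $i_t$, the arrival rule privately draws $(J_t,Y_t)$ from their surrogate conditional law given $(Z,y_t,S_t,i_t)$. It computes $\mu$ and $\Sigma$ by the same Gaussian updates as before, and generates features in the same way. For each $Z\in\mathcal G$ this is a valid instance. Call the resulting law $\mathbb P$.

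**Lemma 7.** *For every $Z\in\mathcal G$, the total variation distance between $\mathbb P(\cdot|Z)$ and $\mathbb Q(\cdot|Z)$ is at most $CNn^2/\sqrt T$.*

We always have $0\le\Gamma\le2KT\max_j\|Z_j\|$. Gaussian concentration gives $\Pr(\|Z_j\|>3\sqrt n)\le e^{-2n}$. By the Cauchy–Schwarz inequality and $n\ge2\log N$,
$$\mathbb E_{\mathbb Q}[\Gamma\mathbf 1_{\mathcal G^c}]\le2KT\cdot N\sqrt n\,e^{-n}\le2KT.$$
On $\mathcal G$ we have $\Gamma\le6KT\sqrt n$. By Lemma 7 and $T\ge C_0N^2D^5$, the expectations of $\Gamma\mathbf 1_{\mathcal G}$ under $\mathbb P$ and $\mathbb Q$ differ by at most $KT$. Since (8) gives $\alpha\ge168$, Lemma 6 yields
$$\mathbb E_{\mathbb P}[\Gamma\mathbf 1_{\mathcal G}]\ge KT(\alpha/28-3)\ge K\alpha T/56.$$
Fix $Z\in\mathcal G$ with $\mathbb E_{\mathbb P}[\Gamma|Z]\ge K\alpha T/56$.

With unit revenues, adding products increases revenue, so $R_t(S_t)\le R_t(S_t^+)$. For $|S|=K$, Taylor expansion gives
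$$R_t(S)=\frac13+\frac2{9K}\sum_{j\in S}u_{tj}+O(\bar u^2).$$
Consequently,
$$\mathrm{Regret}\ge\frac{2\sigma}{9K}\cdot\frac{K\alpha T}{56}-CT\bar u^2\ge\frac{\alpha\sqrt{\epsilon NnT}}{252}-CNn^2.$$
For large $C_0$, the second term is at most half of the first. Substituting the value of $\alpha$ proves Theorem 2. ∎

## 5 Conclusion and future directions

Under (A1), (A2) and the size conditions of Corollary 1, we have determined the minimax regret of the personalized MNL model up to logarithms when $NK\le D^2$ or $K$ is constant. It lies polynomially below $ND\sqrt T$ and polynomially above $\sqrt{NDT}$.

Several questions remain. When $NK>D^2$ and $K$ grows, our bounds can differ by up to $\sqrt K$. We do not know whether a polynomial-time policy attains the factor $(N/K)^{1/4}$. Finally, the constants and the required horizon are large, and we have not optimized them.

## Appendix A. Proofs of technical lemmas for Theorem 1

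### A.1 Proof of Lemma 1

Drop the indices $t$ and $j$ where possible. Let $\Phi=\|\phi-\theta\|_V^2$ and $\delta=x^\top(\phi-\theta)$. Initially $\Phi\le\gamma B^2$.

Step (T1) does not increase $\Phi$, because $\theta$ lies in the slab. An ideal correction is a sequence of unit steps, each taken while $|\delta|>\lambda w$. Each step changes $\Phi$ by $\lambda^2-2\lambda|\delta|/w\le-\lambda^2$. It also moves $x^\top\phi$ toward $x^\top\theta$ without crossing it. After (T2) we therefore have $|\delta|\le B$ and $\tilde v=ve^\delta\le1$.

Let $\Delta\Phi$ be the change caused by (T3) and the update of $V$. It is zero unless $j\in S_t$ and $i_t\in\{0,j\}$. In those two cases,
$$\Delta\Phi=\begin{cases}2\gamma\delta+\gamma^2w^2+(\delta+\gamma w^2)^2\le2\gamma\delta+2\delta^2+3\gamma^2w^2&\text{if }i_t=j,\\-2\gamma\tilde v\delta+\gamma^2\tilde v^2w^2&\text{if }i_t=0.\end{cases}$$
Put $\omega=\gamma w^2/2\le1/2$ and
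$$\Lambda_t=\frac{\Delta\Phi-6\gamma^2w^2\,\mathbf 1\{i_t=j\}}{4\gamma}.$$
In the first case $\Lambda_t\le\delta/2+\delta^2/(2\gamma)-3\omega/2$. In the second case $\Lambda_t\le\tilde v(\omega-\delta)/2$.

Convexity gives $e^{\tilde vu}-1\le\tilde v(e^u-1)$ for all real $u$. Also $p_t(0|S_t)\tilde v=p_t(j|S_t)e^\delta$. Conditionally on the past and on a set $S_t$ containing $j$, it follows that
$$\mathbb E\,e^{\Lambda_t}-1\le p_t(j|S_t)\,e^{\delta/2}\Big[e^{\delta^2/(2\gamma)-3\omega/2}+e^{\omega/2}-2\cosh(\delta/2)\Big].$$

We claim that the bracket is non-positive. By convexity, $e^{-3\omega/2}+e^{\omega/2}\le2$ for $\omega\in[0,1]$. It therefore suffices to show
$$e^{\delta^2/(8B)}+1\le2\cosh(\delta/2).$$
If $|\delta|\le2$, the left side is at most $2+\delta^2/4$. If $2\le|\delta|\le B$, it is at most $2e^{|\delta|/8}\le e^{|\delta|/2}$. Both bounds are at most the right side.

Thus $\exp(\sum_{t'\le t}\Lambda_{t'})$ is a supermartingale. By Ville's inequality, with probability at least $1-1/(NT)$ all partial sums are at most $\log(NT)$. On this event, (1) gives
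$$\Phi+\lambda^2\sum_{t'\le t}|k_{t'}|\le\gamma B^2+12\gamma^2D\ell+4\gamma\ell\le\beta^2.\qquad∎$$

### A.2 Proof of Lemma 2

For any set $S$,
$$R_t(S)-z=p_t(0|S)\Big(\sum_{j\in S}v_j(r_j-z)-z\Big).\tag{9}$$
The same identity holds with $\underline R$, $c(S)$ and $\underline v$ in place of $R_t$, $p_t(0|S)$ and $v$. Applying that version to $\{j\in S:r_j\ge z\}$ gives $\sum_{j\in S}b_j\le z\le1$ whenever $|S|\le K$. Averaging over all sets of size $K$ completes part 1.

A maximizer of $\underline R$ satisfies $\sum_{j\in S}\underline v_j(r_j-z)=z$. Keep its products with $r_j\ge z$. Since $v\ge\underline v$, (9) shows that the remaining set has true revenue at least $z$. Hence $R_t^*\ge z$. Identity (9) and part 1 also give $R_t(S)-z\le\bar h$ whenever $|S|\le K$.

For $S\in\mathcal A$, we have $G(S)-z=c(S)\big(\sum_{j\in S}v_j(r_j-z)-z\big)$. Comparing with (9),
$$G(S)-R_t(S)=\Big(c(S)\sum_{j\in S}\underline v_jh_j\Big)\big(R_t(S)-z\big).$$
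By (3), this is at most $W(S)$. An optimal assortment contains only products with $r_j\ge R_t^*\ge z$, so it belongs to $\mathcal A$. For that assortment the last display is non-negative. ∎

### A.3 Proof of Lemma 3

The bounds on $|X|$ and $U$ follow from $c(S)\le1$, $b_j\le\underline v_j$ and $\sum_{j\in S}b_j\le1$. Next,
$$\sum_eq(e)U(S^e)=\sum_j\frac{b_j\psi_j}{\psi_j+2\eta}\le\frac NK.$$

Let $P_j$ be the conditional probability that $j\in S_t$ and $i_t=0$. The conditional probability that $i_t=j$ is then $v_jP_j$. By (3), $(1-\bar h)\psi_j\le P_j\le\psi_j$. Hence
$$\mathbb E_tX(S)=c(S)\sum_{j\in S}b_jh_j\frac{P_j}{\psi_j+2\eta},\qquad0\le1-\frac{P_j}{\psi_j+2\eta}\le\bar h+\frac{2\eta}{\psi_j+2\eta}.$$
Together with $\bar hh_j\le w_j$ and $h_j\le1/2$, this gives both bounds on the mean.

For the second moment, purchases contribute
$$\sum_{j\in S}v_jP_j\frac{c(S)^2b_j^2}{\underline v_j^2(\psi_j+2\eta)^2}\le2U(S).$$
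When $i_t=0$, the Cauchy–Schwarz inequality gives
$$X(S)^2\le c(S)^2\sum_{j\in S\cap S_t}\frac{b_j}{(\psi_j+2\eta)^2}.$$
This event therefore contributes at most $U(S)$. ∎

## Appendix B. Proofs of technical lemmas for Theorem 2

### B.1 Proof of Lemma 4

We use induction over the phases. The only recorded variables whose conditional laws involve $Z$ are the $Y_t$ and the vectors $\xi$. Each is an affine function of $\mathbf z$ plus fresh Gaussian noise, with coefficients and covariance determined by earlier recorded variables. The posterior is therefore Gaussian, and $\Sigma^{-1}-I$ is a sum of positive semidefinite terms.

Each $Y_t$ contributes a term of trace at most $2\pi\sigma^2$. Each earlier phase contributes $\tau^2A^\top(I-\tau^2A\Sigma A^\top)^{-1}A$, with that phase's $A$ and $\Sigma$. Since $AA^\top=I_n$, this term has trace at most $2\tau^2n$. Using $I-\Sigma\preceq\Sigma^{-1}-I$ and (8),
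$$\operatorname{tr}(I-\Sigma)\le2\pi\sigma^2T+2M\tau^2n\le7\epsilon Nn.$$
This proves part 1. Given $(\mathcal F,s)$, the vector $\xi$ is centered Gaussian with covariance $I_n$, which proves part 2.

The conditional covariance of $\mathbf z$ and $\xi$ is $\tau\Sigma A^\top$. Given $(\mathcal F,s,\xi)$, we thus have
$$\mathbf z\sim\mathcal N\big(\mu+\tau\Sigma A^\top\xi,\ \Sigma-\tau^2\Sigma A^\top A\Sigma\big).$$
Part 3 follows because $g=F\mathbf z$ and $\tau A^\top\xi=aF^\top s$.

The matrix inequalities in part 4 follow from $FF^\top=I_N$, $A^\top A\preceq I$ and $0\prec\Sigma^2\preceq\Sigma\preceq I$. Averaging over $y$ gives $\mathbb E\,F^\top F=I/n$, so $\mathbb E\operatorname{tr}(I-H)=\mathbb E\operatorname{tr}(I-\Sigma)/n\le7\epsilon N$. Averaging over $s$ gives $\mathbb E\,A^\top A=I/N$. Hence $\mathbb E[E_s|\mathcal F,\xi]\preceq H/N$, which yields the last bound. ∎

### B.2 Proof of Lemma 5

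Given $(\mathcal F,\xi)$, the play during the phase depends on $(s,Z)$ only through $g$.

**Replacing the covariance.** We first replace $H-\tau^2E_s$ by $H$ in the law of $g$. The eigenvalues $\nu_i$ of $\tau^2H^{-1}E_s$ lie in $[0,\tau^2]$. The KL divergence of the original conditional law from the new one is
$$\frac12\sum_i\big(-\nu_i-\log(1-\nu_i)\big)\le\frac12\sum_i\nu_i^2\le\frac{\tau^4}2\operatorname{tr}(H^{-1}E_s).$$
By Lemma 4 and Pinsker's inequality, the replacement changes $\mathbb Ef$ by at most $\tau^2/2\le\epsilon/2$. We may therefore take $g=g^0+aHs$, where $g^0\sim\mathcal N(F\mu,H)$ is conditionally independent of $s$.

**Removing one product.** Let $k$ be a uniformly random element of $\operatorname{supp}s$, and let $s^\circ$ be $s$ with coordinate $k$ set to zero. Then
$$\mathbb Ef=\mathbb E\,\frac1L\sum_t\mathbf 1\{k\in S_t^+\}.$$
Given $s^\circ$, the index $k$ is uniform over $N-K+1\ge N/2$ values.

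Consider the reference experiment in which $g=g^0+aHs^\circ$. Given $s^\circ$, its play is independent of $k$ and of the sign $s_k$. In that experiment, the last expectation is at most $2K/N\le\epsilon$.

Condition on $(\mathcal F,\xi,g^0,s,k)$. By the chain rule, the KL divergence of the reference transcript from the actual one is
$$\pi\sigma^2a^2\,\mathbb E_{\rm ref}\sum_tH_{J_t,k}^2,\qquad\text{where }H_{0,k}=0.$$
Every row of $H$ has norm at most one, and $\mathbb Ea^2=\alpha^2$. Averaging first over $k$ and then over the remaining variables bounds the divergence by $2\pi\sigma^2\alpha^2L/N\le\pi\epsilon$.

Pinsker's and Jensen's inequalities now give
$$\mathbb E_{\mathbb Q}f\le\epsilon/2+\epsilon+\sqrt{\pi\epsilon/2}\le2\sqrt\epsilon.\qquad∎$$

### B.3 Proof of Lemma 6

Fix a phase. By Lemma 4,
$$g=as+\chi,\qquad\chi=F\mu+g'-a(I-H)s,$$
where $g'$ is conditionally centered Gaussian with covariance at most $I$.

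Let $K_+$ be the number of positive entries of $s$. Compare $S_t^+$ with a set of size $K$ that contains every positive coordinate of $s$ and no negative one. This gives
$$\frac1L\sum_t\Delta_t\ge aK_+-aKf-2\|\chi\|_{(K)}.\tag{10}$$

Since $\|\xi\|\ge\|\xi\|_1/\sqrt n$, we have $\mathbb Ea\ge\sqrt{2/\pi}\,\alpha$. Hence $\mathbb E[aK_+]\ge0.39K\alpha$. By the Cauchy–Schwarz inequality and Lemma 5,
$$\mathbb E[af]\le\alpha\sqrt{\mathbb Ef}\le0.142\,\alpha.$$

We bound the three parts of $\chi$ separately. The variable $a$ is independent of $(\mathcal F,y,s)$, and $\mathbb E\,ss^\top=(K/N)I$. Thus
$$\mathbb E\|a(I-H)s\|_{(K)}\le\alpha\sqrt K\sqrt{(K/N)\,\mathbb E\operatorname{tr}(I-H)}\le K\alpha\sqrt{7\epsilon}\le0.027K\alpha.$$

The norm $\|\cdot\|_{(K)}$ is a maximum of at most $(2eN/K)^K$ linear forms, each of Euclidean norm $\sqrt K$. Any centered Gaussian vector with covariance at most $I$ therefore has expected norm at most
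$$K\sqrt{2\log(2eN/K)}\le0.01K\alpha.$$
This applies to $g'$. The same bound holds for $F\mu$. Indeed, $y$ is independent of $\mathcal F$, and for each fixed unit vector $y'$, the vector $(I_N\otimes y'^\top)\mu$ is a conditional expectation of the standard Gaussian vector $Zy'$. Jensen's inequality then applies.

The expectation of the right side of (10) is therefore at least
$$(0.39-0.142-2\cdot0.047)K\alpha\ge K\alpha/7.$$
Summing over the phases and using $ML\ge T/4$ proves the lemma. ∎

### B.4 Proof of Lemma 7

Fix $Z\in\mathcal G$ and a period $t$. Given $J_t=j$, the event $Y_t\ge0$ has probability $1/2+u_{tj}+O(\bar u^3)$. Under both the surrogate and the MNL model, each outcome $j\in S_t\cup\{0\}$ therefore has probability
$$p_j^0\Big(1+u_{tj}-\sum_kp_k^0u_{tk}+O(\bar u^2)\Big).$$
For small $\bar u$, the $\chi^2$ divergence between the two choice laws is $O(\bar u^4)$, and so is the KL divergence.

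Generate each period by drawing $i_t$ first and $(J_t,Y_t)$ afterward. The two processes then differ only in the conditional law of $i_t$. The chain rule bounds their KL divergence by $CT\bar u^4\lesssim N^2n^4/T$. Pinsker's inequality completes the proof. ∎
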